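# Passive-Aggressive Loss Bounds from a Single Square

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the loss bounds of Censor, Reich and Zaslavski for passive-aggressive algorithms with general step sizes. All eight of their theorems, with the original hypotheses and constants, follow from one expansion of a squared norm. No potential function is tracked from round to round.

**Running title:** Loss Bounds from a Single Square.

**Key-words:** Online learning, passive-aggressive algorithms, loss bounds, step sizes, Gram matrix.

## 1 Introduction

A passive-aggressive algorithm keeps its weight vector when an example causes no loss, and otherwise corrects it by a step whose size depends on the loss. Crammer et al. [3] analyzed three rules for this step. Censor, Reich and Zaslavski [2] showed that two conditions suffice: no step is too long, and the step is not too short when the loss is large. Their main result bounds the sum of the large losses in terms of the norm and the total loss of any fixed predictor. It appears as [2, Theorem 2.4] for binary classification and as [2, Theorems 3.4, 4.4 and 5.4] for three other tasks, each with a companion theorem for a predictor of zero loss.

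The usual proofs of such bounds follow some quantity through the run of the algorithm. In [2, 3] it is the squared distance to the fixed predictor, an idea found already in [1, 6]. Novikoff's method [7], see also [5], follows a norm and an inner product and compares them by the Cauchy–Schwarz inequality. The methods of [9, 10] follow a dual objective or a convex conjugate. The shortest argument that we know is the distance argument in its subgradient form, see, e.g., [8, 12]. It introduces the potential, estimates its change in one round, telescopes, and handles the two end terms, before the step-size conditions give the result.

We replace those four steps by one use of the formula for the square of a sum. Since the weight vector is the sum of the earlier updates, the hypotheses are already statements about the terms of that formula. The upper bound on the step controls the diagonal terms, and the definition of the loss controls the mixed terms. The resulting proof is the single display (2.6), together with a short check for each task. It uses no induction, telescoping, duality or outside result.

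The ingredients are not new. Treating several tasks by one lemma is due to [3], and replacing a loss by an affine lower bound is standard [12]. In dimension one, the same algebra underlies the reward bound for gradient descent in [11, Lemma 2], see also [4, Section 4.1]. The square that we expand is also the final value of the distance potential. Our proof is therefore a shortcut through the classical argument rather than an independent mechanism: the saving is large compared with [2] and modest compared with the subgradient proof. Proposition 3.3 shows that the expanded inequality we use is itself an instance of the theorems being proved.

The tasks are taken in the order of [2]: binary classification, which contains the main argument (Section 2), regression (Section 3), multiclass problems (Section 4) and cost-sensitive multiclass classification (Section 5).

## 2 Binary classification

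Throughout the paper the rounds are $t=1,\ldots,T$, and the parameters satisfy $0<\gamma_1<2$ and $\kappa>0$. The algorithm uses the weight $w^t$, incurs the loss $\ell_t$ and takes a step of size $\tau_t\ge 0$. An arbitrary fixed vector $u$ incurs the loss $\widehat\ell_t$. For any $c>0$ such that $\tau_t\le c$ for all $t$, put

$$B:=\frac{\|u\|^2+2c\sum_{t=1}^T\widehat\ell_t}{(2-\gamma_1)\kappa}. \tag{2.1}$$

Such a $c$ exists because $T$ is finite, and $B$ does not depend on it when all the $\widehat\ell_t$ vanish. Consequently, part (i) of each theorem below is a special case of part (ii), and we prove only (ii). We write the step-size conditions of [2] with denominators cleared, which also covers the case of a zero denominator.

In binary classification the examples are pairs $(x^t,y_t)\in R^n\times\{+1,-1\}$, and

$$\ell_t:=\max\{0,1-y_t\langle w^t,x^t\rangle\},\qquad \widehat\ell_t:=\max\{0,1-y_t\langle u,x^t\rangle\}. \tag{2.2}$$

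**Algorithm 2.1** ***Binary Classification*** [2, Algorithm 2.1]

**Initialization:** $w^1=0$.

**Iterative step:** *Predict* $\operatorname{sign}\langle w^t,x^t\rangle$ *and observe* $y_t$. *Take any* $\tau_t\ge0$ *with*

$$\tau_t\|x^t\|^2\le\gamma_1\ell_t,\qquad \tau_t\ge\kappa\ \text{ whenever }\ \ell_t\ge1, \tag{2.3}$$

*and put* $w^{t+1}=w^t+\tau_ty_tx^t$.

The next lemma does not depend on the form of the losses, so it serves for all four tasks.

**Lemma 2.2** *Let $w^1=0$ and let $\tau_t,\ell_t,\widehat\ell_t$ be nonnegative numbers. Suppose that for each $t$ there is a vector $a^t$ with*

$$w^{t+1}=w^t+\tau_ta^t,\qquad \tau_t\|a^t\|^2\le\gamma_1\ell_t \tag{2.4}$$

*and*

$$\langle w^t-u,a^t\rangle\le\widehat\ell_t-\ell_t. \tag{2.5}$$

*Then $\sum_{t\in E}\ell_t\le B$ for every set $E$ of rounds on which $\tau_t\ge\kappa$.*

**Proof.** Expand the square, and collect the mixed terms using $\sum_{s<t}\tau_sa^s=w^t$:

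$$\begin{aligned}
0\le\Big\|\sum_{t=1}^T\tau_ta^t-u\Big\|^2
&=\|u\|^2+\sum_{t=1}^T\tau_t\Big(\tau_t\|a^t\|^2+2\langle w^t-u,a^t\rangle\Big)\\
&\le\|u\|^2+\sum_{t=1}^T\tau_t\Big(2\widehat\ell_t-(2-\gamma_1)\ell_t\Big)\\
&\le\|u\|^2+2c\sum_{t=1}^T\widehat\ell_t-(2-\gamma_1)\kappa\sum_{t\in E}\ell_t .
\end{aligned} \tag{2.6}$$

The second line uses (2.4) and (2.5). The third uses $0\le\tau_t\le c$ on all rounds and $\tau_t\ge\kappa$ on $E$. ■

In every algorithm of this paper, the step-size rule forces $w^{t+1}=w^t$ when $\ell_t=0$. On such a round we take $a^t=0$, and (2.4) and (2.5) hold. On the other rounds $a^t$ is the update direction, so (2.4) is part of the algorithm. Thus *only (2.5) has to be checked, and only when $\ell_t>0$.*

For $\delta>0$ write $E_\delta:=\{t\mid \ell_t\ge\delta\}$.

**Theorem 2.3** [2, Theorems 2.3 and 2.4] *For every run of Algorithm 2.1 and every $u\in R^n$:*

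*(i) if $\widehat\ell_t=0$ for all $t$, then* $\operatorname{card}(E_1)\le\|u\|^2/((2-\gamma_1)\kappa)$;

*(ii) in general,* $\operatorname{card}(E_1)\le\sum_{t\in E_1}\ell_t\le B$.

**Proof.** When $\ell_t>0$, take $a^t=y_tx^t$. Then $\ell_t=1-\langle w^t,a^t\rangle$ and $\widehat\ell_t\ge1-\langle u,a^t\rangle$, and subtraction gives (2.5). Apply Lemma 2.2 with $E=E_1$. ■

### 2.1 Special cases

Suppose that $0<\|x^t\|\le r_0$ for all $t$, and let $C>0$. The rules (PA), (PA-I) and (PA-II) of [3] take $\tau_t$ to be

$$\ell_t/\|x^t\|^2,\qquad \min\{C,\ell_t/\|x^t\|^2\},\qquad \ell_t/(\|x^t\|^2+(2C)^{-1}).$$

As noted in [2], they satisfy (2.3) with $\gamma_1=1$ and with $\kappa$ equal to $r_0^{-2}$, $\min\{C,r_0^{-2}\}$ and $(r_0^2+(2C)^{-1})^{-1}$, respectively.

For $1<\gamma_1<2$, the same square gives a better bound on $\operatorname{card}(E_1)$ than Theorem 2.3, one that stays finite as $\gamma_1\to2$. It suffices to rescale $u$, a familiar device in the analysis of the Perceptron. This improvement is not needed later.

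**Proposition 2.4** *If $1\le\gamma_1<2$, then every run of Algorithm 2.1 satisfies*

$$\operatorname{card}(E_1)\le\kappa^{-1}\Big(\gamma_1\|u\|^2+2c\sum_{t=1}^T\widehat\ell_t\Big). \tag{2.7}$$

**Proof.** When $\ell_t>0$,

$$\begin{aligned}
\tau_t\|a^t\|^2+2\langle w^t-\gamma_1u,a^t\rangle
&\le\gamma_1\ell_t+2(1-\ell_t)-2\gamma_1(1-\widehat\ell_t)\\
&=2\gamma_1\widehat\ell_t-\big[(2-\gamma_1)\ell_t+2(\gamma_1-1)\big].
\end{aligned}$$

The quantity in square brackets is nonnegative, and it is at least $\gamma_1$ on $E_1$. Rounds with $\ell_t=0$ have $a^t=0$. The first line of (2.6), with $\gamma_1u$ in place of $u$, therefore yields

$$0\le\gamma_1^2\|u\|^2+2\gamma_1c\sum_{t=1}^T\widehat\ell_t-\gamma_1\kappa\operatorname{card}(E_1).\qquad■$$

Equality holds in (2.7) for orthonormal $x^t$ with $y_t=1$, $\tau_t=\kappa=\gamma_1$ and $u=\sum_t x^t$.

## 3 Regression

Here $(x^t,y_t)\in R^n\times R$, a tolerance $\varepsilon>0$ is given, and

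$$\ell_t:=\max\{0,|y_t-\langle w^t,x^t\rangle|-\varepsilon\},\qquad \widehat\ell_t:=\max\{0,|y_t-\langle u,x^t\rangle|-\varepsilon\}. \tag{3.1}$$

**Algorithm 3.1** ***Regression*** [2, Algorithm 3.1]

**Initialization:** $w^1=0$.

**Iterative step:** *Predict* $\widehat y_t=\langle w^t,x^t\rangle$, *observe* $y_t$ *and let* $\sigma_t=\operatorname{sign}(y_t-\widehat y_t)$. *Take any* $\tau_t\ge0$ *with*

$$\tau_t\|x^t\|^2\le\gamma_1\ell_t,\qquad \tau_t\ge\kappa\ \text{ whenever }\ \ell_t\ge\varepsilon, \tag{3.2}$$

*and put* $w^{t+1}=w^t+\tau_t\sigma_tx^t$.

**Theorem 3.2** [2, Theorems 3.3 and 3.4] *For every run of Algorithm 3.1 and every $u\in R^n$:*

*(i) if $\widehat\ell_t=0$ for all $t$, then* $\operatorname{card}(E_\varepsilon)\le\|u\|^2/(\varepsilon(2-\gamma_1)\kappa)$;

*(ii) in general,* $\varepsilon\operatorname{card}(E_\varepsilon)\le\sum_{t\in E_\varepsilon}\ell_t\le B$.

**Proof.** When $\ell_t>0$, take $a^t=\sigma_tx^t$. Then $\ell_t=\sigma_ty_t-\varepsilon-\langle w^t,a^t\rangle$ and $\widehat\ell_t\ge\sigma_ty_t-\varepsilon-\langle u,a^t\rangle$, which gives (2.5). Apply Lemma 2.2 with $E=E_\varepsilon$. ■

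The only geometric fact in (2.6) is its first line, which says that the entries of the Gram matrix of $-u,\tau_1a^1,\ldots,\tau_Ta^T$ have a nonnegative sum. Conversely, Theorem 3.2 contains this fact for arbitrary vectors.

**Proposition 3.3** *Let $u\in R^n$ and let $v^1,\ldots,v^T\in R^n$ be nonzero. For all sufficiently small $\gamma_1>0$ there is a run of Algorithm 3.1, with $\kappa=c=1$, such that*

$$(2-\gamma_1)\Big(B-\sum_{t\in E_\varepsilon}\ell_t\Big)=\Big\|\sum_{t=1}^Tv^t-u\Big\|^2. \tag{3.3}$$

**Proof.** Put $w^t=\sum_{s<t}v^s$, and let $\gamma_1$ be so small that $\|v^t\|^2/\gamma_1\ge\max\{\varepsilon,\langle u-w^t,v^t\rangle\}$ for all $t$. Choose

$$x^t=v^t,\qquad y_t=\langle w^t,v^t\rangle+\varepsilon+\|v^t\|^2/\gamma_1,\qquad\tau_t=1.$$

Then $\sigma_t=1$ and $\ell_t=\|v^t\|^2/\gamma_1\ge\varepsilon$, so this is a run of the algorithm in which every round belongs to $E_\varepsilon$. Also, $y_t-\langle u,x^t\rangle-\varepsilon=\ell_t+\langle w^t-u,v^t\rangle$ is nonnegative and hence equals $\widehat\ell_t$. The last two inequalities of (2.6) are therefore equalities, which is (3.3). ■

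## 4 Multiclass problems

Let $Y=\{1,\ldots,k\}$, let $X$ be the set of instances, and fix a feature map $\phi:X\times Y\to R^d$ and a number $\gamma_2\in(0,1]$. An example is a pair $(x^t,Y_t)$, where $Y_t\subseteq Y$ is the set of relevant labels. A vector $w\in R^d$ gives the label $r$ the score $\langle w,\phi(x^t,r)\rangle$. Its margin is the lowest score of a relevant label minus the highest score of an irrelevant one. The hinge loss of this margin is

$$L_t(w):=\max\Big(\{0\}\cup\big\{1-\langle w,\phi(x^t,r)-\phi(x^t,s)\rangle\ \big|\ r\in Y_t,\ s\in Y\setminus Y_t\big\}\Big). \tag{4.1}$$

Put $\ell_t:=L_t(w^t)$ and $\widehat\ell_t:=L_t(u)$.

**Algorithm 4.1** ***Multiclass Classification*** [2, Algorithm 4.1]

**Initialization:** $w^1=0$.

**Iterative step:** *Score the labels with $w^t$ and observe $Y_t$. If $\ell_t=0$, put $\tau_t=0$ and $w^{t+1}=w^t$. Otherwise let $r_t$ be a relevant label of lowest score, let $s_t$ be an irrelevant label of highest score, and let $a^t=\phi(x^t,r_t)-\phi(x^t,s_t)$. Take any $\tau_t\ge0$ with*

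$$\tau_t\|a^t\|^2\le\gamma_1\ell_t,\qquad \tau_t\ge\kappa\ \text{ whenever }\ \ell_t\ge\gamma_2, \tag{4.2}$$

*and put* $w^{t+1}=w^t+\tau_ta^t$.

**Theorem 4.2** [2, Theorems 4.3 and 4.4] *For every run of Algorithm 4.1 and every $u\in R^d$:*

*(i) if $\widehat\ell_t=0$ for all $t$, then* $\operatorname{card}(E_{\gamma_2})\le\|u\|^2/(\gamma_2(2-\gamma_1)\kappa)$;

*(ii) in general,* $\gamma_2\operatorname{card}(E_{\gamma_2})\le\sum_{t\in E_{\gamma_2}}\ell_t\le B$.

**Proof.** When $\ell_t>0$, the pair $(r_t,s_t)$ attains the maximum in (4.1) for $w=w^t$. Hence $\ell_t=1-\langle w^t,a^t\rangle$ and $\widehat\ell_t\ge1-\langle u,a^t\rangle$, which gives (2.5). Apply Lemma 2.2 with $E=E_{\gamma_2}$. ■

## 5 Cost-sensitive multiclass classification

Keep $Y$, $\phi$ and $\gamma_2$ from Section 4. Each instance now has one correct label $y_t\in Y$. Predicting $r$ costs $\rho(y_t,r)$, which is zero for $r=y_t$ and positive otherwise. Define

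$$h_t(w,r):=\rho(y_t,r)^{1/2}-\langle w,\phi(x^t,y_t)-\phi(x^t,r)\rangle,\qquad \widehat\ell_t:=\max_{r\in Y}h_t(u,r). \tag{5.1}$$

Thus $\widehat\ell_t$ is the loss $\ell_{ML}(u;(x^t,y_t))$ of [2]. It is nonnegative because $h_t(u,y_t)=0$.

**Algorithm 5.1** ***Cost-Sensitive Multiclass Classification*** [2, Algorithm 5.1]

**Initialization:** $w^1=0$.

**Iterative step:** *Predict a label $\widehat y_t$ of highest score under $w^t$ and observe $y_t$. Let $\ell_t=h_t(w^t,\widehat y_t)$. If $\ell_t=0$, put $\tau_t=0$ and $w^{t+1}=w^t$. Otherwise let $a^t=\phi(x^t,y_t)-\phi(x^t,\widehat y_t)$, take any $\tau_t\ge0$ satisfying (4.2), and put $w^{t+1}=w^t+\tau_ta^t$.*

Let $F:=\{t\mid\rho(y_t,\widehat y_t)\ge\gamma_2^2\}$, the set denoted by $E_{\gamma_2^2}$ in [2].

**Theorem 5.2** [2, Theorems 5.3 and 5.4] *For every run of Algorithm 5.1 and every $u\in R^d$:*

*(i) if $\widehat\ell_t=0$ for all $t$, then* $\operatorname{card}(F)\le\|u\|^2/(\gamma_2(2-\gamma_1)\kappa)$;

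*(ii) in general,* $\gamma_2\operatorname{card}(F)\le\sum_{t\in F}\rho(y_t,\widehat y_t)^{1/2}\le B$.

**Proof.** Since $\widehat y_t$ has the highest score,

$$\ell_t\ge\rho(y_t,\widehat y_t)^{1/2}\ge0. \tag{5.2}$$

In particular, $\ell_t\ge\gamma_2$ and $\tau_t\ge\kappa$ on $F$. When $\ell_t>0$,

$$\langle w^t-u,a^t\rangle=h_t(u,\widehat y_t)-h_t(w^t,\widehat y_t)\le\widehat\ell_t-\ell_t, \tag{5.3}$$

which is (2.5). Apply Lemma 2.2 with $E=F$ and use (5.2). ■

The theorem also holds for the max-loss update considered in [2, Lemma 5.2], where $\ell_t$ and $a^t$ are computed from a maximizer $\tilde y_t$ of $h_t(w^t,\cdot)$ in place of $\widehat y_t$. Indeed, (5.2) persists because $h_t(w^t,\tilde y_t)\ge h_t(w^t,\widehat y_t)$, and (5.3) holds with $\tilde y_t$ in place of $\widehat y_t$.
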